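# Least-Squares Learning of Linear Systems under Heavy-Tailed Noise: Sharp Rates from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case accuracy of least-squares identification of a vector autoregressive model from one trajectory when the noise has only $p\ge2$ moments. For exponentially stable systems, the error is at most of order
$$\sqrt{\frac{d+\log(1/\delta)}{T}}+\frac rT\Big(\frac T\delta\Big)^{1/p}$$
with probability $1-\delta$. Here $T$ is the trajectory length, and $d$ and $r$ are the state and noise dimensions. This improves the bound $\widetilde{\mathcal O}(r^{1/2}T^{-1/2+1/p})$ of Yang and Shin. The leading term is the optimal rate for Gaussian noise and contains no stability constant. A matching lower bound shows that least squares must pay both terms. We obtain the same dependence on $T$ and $\delta$ for all marginally stable systems, and the sharp dependence for stable systems with $1<p<2$.

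## 1. Introduction

Ordinary least squares (OLS) is the standard way to fit a linear model to the trajectory of a dynamical system. For stable systems with Gaussian noise, its error is of order $\sqrt{(d+\log(1/\delta))/T}$, and this is optimal (Simchowitz et al., 2018; Jedra and Proutiere, 2020). Disturbances with polynomial tails are less well understood.

Yang and Shin (2026) proved that, for exponentially stable systems whose noise has $p>2$ moments, the OLS error is $\widetilde{\mathcal O}(r^{1/2}T^{-1/2+1/p})$ after a burn-in polynomial in $1/\delta$. The exponent of $T$ vanishes as $p\downarrow2$, although their simulations show no clear slowdown. They ask whether the factor $T^{1/p}$ is necessary. They also leave open lower bounds, marginally stable systems, and the range $p\le2$. These problems are parts of one question: *What is the exact price that least squares pays for heavy tails?*

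**Contributions.** We show that the price is an additive term, of lower order in $T$ whenever $p>2$.

- Under the assumptions of Yang and Shin, Theorem 1 gives the bound in the abstract, with no hidden logarithms. The burn-in is logarithmic in $1/\delta$, and $p=2$ is allowed.
- Theorem 2 shows that this bound is sharp for OLS jointly in $T$, $\delta$, the dimension and the moment constant.
- Theorem 3 obtains the same dependence on $T$ and $\delta$ for every system of spectral radius at most one.
- Theorem 4 gives the sharp rate $T^{-1+1/p}\delta^{-1/p}$ for stable systems with $1<p<2$.

For a stable system, Chebyshev's inequality in the Frobenius norm already removes $T^{1/p}$ once the empirical covariance is bounded below. It gives $r/\sqrt{T\delta}$ times stability constants. The difficulty is to obtain the correct dependence on dimension and confidence as well. Our main tool for this is a self-normalized Fuk–Nagaev inequality in the operator norm (Lemma 1).

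**Related Work.** Splitting the OLS error into a self-normalized martingale and an excitation term goes back to Lai and Wei (1982). Finite-sample versions typically use sub-Gaussian martingale inequalities such as that of Abbasi-Yadkori et al. (2011); see Simchowitz et al. (2018) and Sarkar and Rakhlin (2019). The instance-specific bounds of Zhou and Tu (2026) also assume sub-Gaussian noise. Faradonbeh et al. (2018) allow sub-Weibull tails.

Bounds with a Gaussian term and a polynomial term originate with Fuk and Nagaev (1971). They are known for independent Banach-valued sums (Einmahl and Li, 2008), for independent matrices with an effective-rank prefactor (Jirak et al., 2024), and for martingales in smooth Banach spaces (Mollenhauer and Fiedler, 2025). They have been applied to ridge regression with independent data (Mollenhauer et al., 2025) and to sparse regression with weakly dependent data (Wu and Wu, 2016). These inequalities are not self-normalized. Another line of work changes the estimator (Bakshi et al., 2023; Kanakeri and Mitra, 2025), whereas we keep OLS.

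The closest single-trajectory OLS results compare as follows, with system constants suppressed and $\Delta$ denoting the error.

- Simchowitz et al. (2018): marginally stable; Gaussian noise; $\Delta=\widetilde{\mathcal O}(\sqrt{d/T})$.
- Jedra and Proutiere (2020): stable; independent sub-Gaussian coordinates; $\Delta=\mathcal O(\sqrt{(d+\log(1/\delta))/T})$.
- Yang and Shin (2026): stable; $p>2$; $\Delta=\widetilde{\mathcal O}(r^{1/2}T^{-1/2+1/p}\delta^{-1/p})$.
- **This work**: stable; $p\ge2$; $\Delta=\mathcal O(\sqrt{(d+\log(1/\delta))/T}+rT^{-1+1/p}\delta^{-1/p})$, with a matching lower bound and extensions to marginal stability and $p<2$.

Our proofs borrow two main ideas. The first is the resolvent potential from spectral sparsification (Batson et al., 2012; Allen-Zhu et al., 2015; Lee and Sun, 2015), which Srivastava and Vershynin (2013) brought to heavy-tailed covariance estimation. The second is that solutions of linear recurrences are reproduced by filters of small $\ell_2$ norm (Juditsky and Nemirovski, 2008; Ostrovskii, 2024). Filtering by an annihilating polynomial appears in system identification in Simchowitz et al. (2019).

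**Organization.** Section 2 states the model and Section 3 the self-normalized inequality. Section 4 contains the error bounds, Section 5 treats models with exogenous inputs, and Section 6 concludes. The proofs are in Appendices A–F.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Also $x_+=\max(x,0)$. The positive constants $c,C$ are absolute, and $c_p,C_p$ depend only on $p$. Their values may change between occurrences.

## 2. Problem Formulation

We observe $z_0,\dots,z_T\in\mathbb R^d$ generated by
$$z_0=\Psi\xi_0,\qquad z_t=\Theta z_{t-1}+\Psi\xi_t,\tag{1}$$
where $\Theta\in\mathbb R^{d\times d}$ and $\Psi\in\mathbb R^{d\times r}$ are unknown. The OLS estimator $\widehat\Theta$ minimizes $\sum_{t=1}^T\|z_t-\Theta' z_{t-1}\|^2$ over $\Theta'$. Put
$$Z=[z_0\ \cdots\ z_{T-1}],\qquad \Gamma_t=\sum_{j=0}^{t-1}\Theta^j\Psi\Psi^\top(\Theta^j)^\top .$$
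If $ZZ^\top\succ0$, the minimizer is unique and
$$\widehat\Theta-\Theta=\Psi\Big(\sum_{t=1}^T\xi_tz_{t-1}^\top\Big)(ZZ^\top)^{-1}.\tag{2}$$

## 3. Unifying Lemma for Self-Normalized Errors

We use the conditions of Yang and Shin (2026).

**Assumption 1.** There are $L,\sigma,\beta>0$, $\alpha\in(0,1)$ and an integer $\bar t_c\ge1$ with the following properties.

- **(a) Noise.** The $\xi_t$ are i.i.d., with mean zero and covariance $I$.
- **(b) Stability.** $\|\Theta^t\|\le L\alpha^t$ for all $t\ge0$.
- **(c) Noise gain.** $\|\Psi\|\le\sigma$.
- **(d) Excitation.** $\Gamma_{\bar t_c}\succeq\beta^2I$.

The burn-in depends on the scale at which the noise excites every direction.

**Definition 1.** A number $\ell\ge1$ is an *excitation radius* if some Borel set $\mathcal K\subseteq\{x:\|x\|\le\ell\}$ satisfies
$$\mathbb P[\xi_0\in\mathcal K]\ge\tfrac12,\qquad \tfrac12I\preceq\operatorname{Cov}(\xi_0\mid\xi_0\in\mathcal K)\preceq2I.$$

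Under Assumption 1(a), such a radius always exists. Take any $\ell\ge1$ with $\mathbb E[\|\xi_0\|^2\mathbf 1\{\|\xi_0\|>\ell\}]\le1/8$, and let $\mathcal K$ be the ball. Then $\mathcal K$ has probability at least $7/8$, the conditional mean has norm at most $1/7$, and the conditional second moment lies between $\frac78I$ and $\frac87I$.

The following lemma assumes nothing about how the regressors are generated.

**Lemma 1.** *Let $p\ge2$ and let $(\mathcal F_t)$ be a filtration. Let $x_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable. Let $\eta_t\in\mathbb R^r$ be $\mathcal F_t$-measurable, with $\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\eta_t\eta_t^\top\mid\mathcal F_{t-1}]\preceq I$. For a fixed $\Lambda\succ0$, define*
$$S_t=\sum_{s=1}^t\eta_sx_s^\top,\quad V_t=\Lambda+\sum_{s=1}^tx_sx_s^\top,\quad h_t=x_t^\top V_t^{-1}x_t,\quad H_t=\sum_{s=1}^th_s,$$
*and $B=\sum_{t=1}^T\mathbb E[h_t^{p/2}\|\eta_t\|^p]$. Then, for every real $n\ge r$,*
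$$\mathbb P\big[\|S_TV_T^{-1/2}\|^2>C_pn,\ H_T\le n\big]\le e^{-n}+C_pBn^{-p/2}.\tag{3}$$

Since $h_t\le-\log(1-h_t)=\log\det V_t-\log\det V_{t-1}$, we have
$$H_T\le\log\det(\Lambda^{-1}V_T).\tag{4}$$
The first term of (3) therefore matches the usual sub-Gaussian bound. Heavy tails enter only through $B$, where each noise vector is discounted by the leverage $h_t$ of its regressor. When $h_t$ is of order $1/T$, the quantity $B$ is of order $T^{1-p/2}$.

The proof, in Appendix A, splits the increments by size. For small increments, we follow a smoothed largest eigenvalue of $S_tV_t^{-1}S_t^\top$. The growth of $V_t$ gives a negative drift that pays for the curvature of this potential. Large increments have small total variance, so they create few large eigenvalues. A second potential controls those.

## 4. Sharp Sample Complexity under Bounded $p$th Moments

Until Theorem 4, we assume that for some $p\ge2$ and $\kappa\ge1$,
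$$\mathbb E\|\xi_0\|^p\le\kappa r^{p/2}.\tag{5}$$
Throughout, $\ell$ is an excitation radius. For $p>2$, the discussion after Definition 1 shows that we may always take
$$\ell^2=(8\kappa)^{2/(p-2)}r^{p/(p-2)}.$$
Under Assumption 1, let $k$ be the least integer with
$$k\ge\bar t_c,\qquad \frac{\sigma^2L^2\alpha^{2k}}{1-\alpha^2}\le\frac{\beta^2}4.\tag{6}$$
It does not depend on $T$. The heavy-tail term is
$$\mathcal R=\frac rT\min\Big\{\Big(\frac{\kappa^2T}\delta\Big)^{1/p},\Big(\frac T\delta\Big)^{1/2}\Big\}.$$

**Sketch of the argument.** Yang and Shin control the empirical covariance of the stacked noise from both sides. That matrix contains $\xi_t\xi_t^\top$, which has only $p/2$ moments. The sum in (2) contains only products of noise vectors at distinct times, which have $p$ moments. We bound it by Lemma 1. For $ZZ^\top$ we prove a lower bound that fails with exponentially small probability, however heavy the tails are.

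**Main Result.**

**Theorem 1 (Stable systems).** *Suppose that Assumption 1 and (5) hold. Let $\delta\in(0,1)$ and*
$$T\ge Ck(d+\ell^2)\log(2d/\delta).$$
*With probability at least $1-\delta$, the OLS estimator is unique and*
$$\|\widehat\Theta-\Theta\|\le C_p\frac\sigma\beta\left(\sqrt{\frac{d+\log(1/\delta)}T}+\sqrt{\min(k,d)}\;\mathcal R\right).\tag{7}$$

Assumption 1(d) forces $d\le r\bar t_c$. Thus (7) can be written in terms of $r$ and the same system constants as Theorem 1 of Yang and Shin.

Up to those constants and logarithms, their proof gives the error $(\kappa/\delta)^{1/p}r^{1/2}T^{-1/2+1/p}$. It requires $T^{1-2/p}\ge r(\kappa/\delta)^{2/p}$. Our first term removes the factor $(\kappa T/\delta)^{1/p}$, and $\mathcal R$ is at most $\kappa^{1/p}\sqrt{r/T}$ times their bound. Their burn-in implies $\mathcal R\le\kappa^{1/p}\sqrt{r/T}$. So, for fixed $\kappa$ and system constants, OLS has the Gaussian rate throughout the range they cover.

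Neither term can be improved.

**Theorem 2 (Lower bound).** *There are absolute constants $c,\delta_0>0$ with the following property. Let $p\ge2$, $\kappa\ge2$, $0<\delta\le\delta_0$ and $T\ge r+\log(1/\delta)$. Take $d=r$, $\Theta=0$ and $\Psi=I$. For some noise law satisfying Assumption 1(a) and (5), with probability greater than $\delta$, every OLS solution satisfies*
$$\|\widehat\Theta-\Theta\|\ge c\min\Big\{1,\ \sqrt{\frac{d+\log(1/\delta)}T}+\mathcal R\Big\}.$$
*If $p>2$ and $\kappa\ge4^p$, there is also such a law for which uniqueness with probability $1-\delta$ requires $T\ge c_p\kappa^{2/(p-2)}r^{p/(p-2)}\log(1/\delta)$.*

For this system we can take $\sigma=\beta=k=1$. After the burn-in, and whenever the rate is at most one, Theorems 1 and 2 therefore agree up to a factor depending only on $p$. For $p>2$ and $\kappa\ge4^p$, the burn-ins agree as well, apart from $\log(2d/\delta)$ in place of $\log(1/\delta)$.

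Next we drop exponential stability.

**Theorem 3 (Marginally stable systems).** *Suppose that Assumption 1(a), (c), (d) and (5) hold, and that $\Theta$ has spectral radius at most one. Let $\delta\in(0,1)$ and*
$$T\ge Cd^4(d+\bar t_c)(d+\ell^2)\log(2/\delta).$$
*Put $D=\min\{\log\det(\Gamma_{\bar t_c}^{-1}\Gamma_T),\ d^2\log(2d\ell)\}$. With probability at least $1-\delta$, the OLS estimator is unique and*
$$\|\widehat\Theta-\Theta\|\le C_p\frac\sigma\beta\left(\sqrt{\frac{d+D+\log(1/\delta)}T}+d^{5/2}\ell\,\mathcal R\right).$$

The bound needs no $\log T$ factor, no mixing time and no condition number of a Jordan basis. It also captures faster rates, because $\bar t_c$ may grow with $T$. For example, if $\Theta$ is orthogonal and $\Psi=I$, then $\Gamma_t=tI$. Taking $\bar t_c$ proportional to $T$ gives error $\mathcal O(1/T)$ for a fixed noise law and fixed $\delta$.

Finally, we allow infinite variance. Any law that is not supported on an affine hyperplane has an excitation radius after a linear change of variables, which can be absorbed into $\Psi$.

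**Theorem 4 (Infinite variance).** *Let $1<p<2$, and suppose that Assumption 1(b)–(d) hold. Let the $\xi_t$ be i.i.d. and centered, with $\mathbb E\|\xi_0\|^p\le\mu^p$ and excitation radius $\ell$. If $T\ge Ck(d+\ell^2+k^2\mu^2)\log(2d/\delta)$, then with probability at least $1-\delta$ the OLS estimator is unique and*
$$\|\widehat\Theta-\Theta\|\le C_p\frac{\sigma^2L\mu^2}{\beta^2(1-\alpha)}\cdot\frac1T\Big(\frac T\delta\Big)^{1/p}.$$
*Conversely, let $\Theta=0$, $\Psi=I_2$ and $\delta\le1/16$. For some such law with $\mu=3$ and $\ell=\sqrt2$, the error is at least $c\min\{1,T^{-1}(T/\delta)^{1/p}\}$ with probability greater than $\delta$.*

**Remark 1.** The lower bounds concern OLS, and the unfavorable noise law depends on $T$ and $\delta$. We do not claim that the factor $\sqrt{\min(k,d)}$ in Theorem 1, or the powers of $d$ and $\ell$ in Theorem 3, are optimal.

## 5. Special Case: ARX Model

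Consider the autoregressive model with exogenous inputs (ARX)
$$y_t=\sum_{i=1}^q(A_iy_{t-i}+B_iu_{t-i})+Fw_t,\qquad u_t=Gv_t,$$
with zero values at negative times. Here $y_t\in\mathbb R^{d_y}$, $u_t\in\mathbb R^{d_u}$, and $F,G$ are invertible. Suppose that $\xi_t=(w_t,v_t)$ satisfies Assumption 1(a) and (5).

Stacking the last $q$ outputs and inputs gives (1), with $r=d_y+d_u$, $d=qr$ and $\sigma=\max(\|F\|,\|G\|)$. Starting from rest, $q$ consecutive noise vectors can be recovered from the state they produce. Hence Assumption 1(d) holds with $\bar t_c=q$ and $\beta^2=\lambda_{\min}(\Gamma_q)>0$. The nonzero eigenvalues of $\Theta$ are those of the companion matrix of $A_1,\dots,A_q$.

If that matrix is stable, Theorem 1 bounds the coefficient error after its burn-in by
$$C_p\frac\sigma\beta\left(\sqrt{\frac{qr+\log(1/\delta)}T}+\sqrt{qr}\,\mathcal R\right).$$
Yang and Shin (2026, Theorem 2) have the dimension factor $\sqrt r$, but they multiply it by a constant $L\ge\alpha^{-q}$. Here $L$ enters only the burn-in, through its logarithm. If the companion matrix has spectral radius one, Theorem 3 applies, so plants with integrators are covered too.

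## 6. Conclusion

With $p>2$ noise moments, least squares attains the Gaussian rate up to an additive term of order $T^{-1+1/p}\delta^{-1/p}$, and it cannot avoid that term. The same dependence on $T$ and $\delta$ holds without mixing. The optimal dimension dependence for marginally stable systems, and the behavior of such systems under infinite variance, are not settled here.

## Appendix A. Proof of Lemma 1

Auxiliary symbols are local to the proof in which they appear. We use the standard fact that $M\mapsto\operatorname{tr}f(M)$, on symmetric matrices, inherits convexity and monotonicity from $f$. Its gradient is $f'(M)$ when $f$ is continuously differentiable.

### A.1 Decomposition of the increments

Assume $B<\infty$. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$, and put
$$W_t=S_tV_t^{-1}S_t^\top,\quad W_t^-=S_{t-1}V_t^{-1}S_{t-1}^\top,\quad g_t=S_{t-1}V_t^{-1}x_t,\quad\zeta_t=\sqrt{h_t}\,\|\eta_t\|.$$
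The quantities $W_t^-$, $g_t$ and $h_t$ are $\mathcal F_{t-1}$-measurable. The Sherman–Morrison formula gives $W_{t-1}=W_t^-+g_tg_t^\top/(1-h_t)$. Consequently,
$$\begin{gathered}W_t=W_t^-+\eta_tg_t^\top+g_t\eta_t^\top+h_t\eta_t\eta_t^\top,\\ W_t^-+g_tg_t^\top\preceq W_{t-1},\qquad\|g_t\|^2\le h_t\|W_{t-1}\|.\end{gathered}\tag{8}$$
Let $q=\lceil2p\rceil$. We prove two bounds in the setting of Lemma 1.

**Proposition 1.** *There is $A\ge1$, depending only on $p$, with the following property. If $\zeta_t\le b:=n^{1/2-1/q}/(6q\sqrt A)$ for all $t$, then*
$$\mathbb P[\|W_T\|>An,\ H_T\le n]\le e^{-n}+C_pBn^{-p/2}.$$

**Proposition 2.** *With $v=\sum_{t=1}^T\mathbb E\zeta_t^2$, and with no bound on the $\zeta_t$,*
$$\mathbb P[\|W_T\|>2^{p+4}n,\ H_T\le n]\le C_p\big(Bn^{-p/2}+vn^{-3/2}\big).$$

### A.2 Small increments: proof of Proposition 1

**The matrix potential.** Let $K\ge1$ be a constant fixed below. Put $m=q-1$ and $\gamma=Kn^{1-1/q}$. For symmetric $W\in\mathbb R^{r\times r}$, define
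$$\Phi(W)=\frac{\operatorname{tr}W}n+\min_{a>\lambda_{\max}(W)}\Big\{a+\frac{\gamma^q}m\operatorname{tr}(aI-W)^{-m}\Big\}.$$
We have $\Phi(W)\ge\|W\|$ for $W\succeq0$. The choice $a=Kn$ gives $\Phi(0)\le2Kn$.

At the minimizing $a$, let
$$G=(aI-W)^{-1},\qquad X=(\gamma G)^q,\qquad\widetilde X=X+I/n.$$
Stationarity in $a$ gives $\operatorname{tr}X=1$, so $\operatorname{tr}\widetilde X\le2$. By joint convexity in $(a,W)$, the function $\Phi$ is convex with subgradient $\widetilde X$. In particular, it is $2$-Lipschitz in the operator norm. Since $G=(nX)^{1/q}/(Kn)$ and $x^{1/q}\le1+x$,
$$G\preceq\widetilde X/K,\qquad G\preceq I/\gamma.\tag{9}$$

Let $D$ be symmetric with $\|D\|\le\gamma/(2q)$, and put $E=G^{1/2}DG^{1/2}$. Then $\|E\|\le1/(2q)$. The Lieb–Thirring inequality states that $\operatorname{tr}(G^{1/2}MG^{1/2})^m\le\operatorname{tr}(G^mM^m)$ for $G,M\succeq0$. Also, $(1-x)^{-m}\le1+mx+2mqx^2$ for $|x|\le1/(2q)$. Hence
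$$\operatorname{tr}(aI-W-D)^{-m}\le\operatorname{tr}\big(G^m(I-E)^{-m}\big)\le\operatorname{tr}G^m+m\operatorname{tr}(G^qD)+2mq\operatorname{tr}(G^qDGD).$$
Using the same $a$ in the definition of $\Phi(W+D)$, we obtain
$$\Phi(W+D)\le\Phi(W)+\operatorname{tr}(\widetilde XD)+2q\|X^{1/2}DG^{1/2}\|_F^2.\tag{10}$$

**One step.** Let $\tau$ be the first $t$ with $\|W_t\|>An$. Work on $\{t\le\tau\}$, drop the index $t$, and evaluate $G,X,\widetilde X$ at $W_t^-$. By (8) and $b\le\sqrt n$, the increment $D=W_t-W_t^-$ satisfies
$$\|D\|\le3\sqrt{An}\,\zeta\le\gamma/(2q).$$
Write
$$\Phi(W_t)-\Phi(W_t^-)=\Delta+Y,\qquad\Delta=2g^\top\widetilde X\eta,\qquad s=g^\top\widetilde Xg.$$
Convexity gives $Y\ge0$. Moreover,
$$\mathbb E_{t-1}\Delta=0,\qquad\mathbb E_{t-1}\Delta^2\le8s,\qquad|\Delta|\le4\sqrt{An}\,\zeta,\qquad Y\le10\sqrt{An}\,\zeta,\tag{11}$$
where the last bound uses the Lipschitz property.

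The three terms of $D$ give
$$\|X^{1/2}DG^{1/2}\|_F^2\le3\big[(\eta^\top X\eta)(g^\top Gg)+(g^\top Xg)(\eta^\top G\eta)+h^2(\eta^\top X\eta)(\eta^\top G\eta)\big].$$
By (9), $h\,\eta^\top G\eta\le b^2/\gamma\le1$. The three products therefore have conditional expectations at most $s/K$, $2s/K$ and $h$. Thus (10) yields
$$\mathbb E_{t-1}Y\le(2+6q)h+18qs/K.\tag{12}$$

**The scalar potential.** Let $\mathcal E$ be a standard exponential variable. For $\lambda>0$, put $\phi(x)=\mathbb E(x+\mathcal E/\lambda)_+^p$. With the convention $x_+^0=\mathbf 1\{x>0\}$, Taylor's theorem gives, for all real $x,y$,
$$(x+y)_+^p\le x_+^p+px_+^{p-1}y+C_p(x_+^{p-2}y^2+|y|^p).$$
For $Y\ge0$ we have $x_+^{p-2}Y^2\le x_+^{p-1}Y+Y^p$. Integration by parts gives
$$(p-1)\mathbb E(x+\mathcal E/\lambda)_+^{p-2}\le\lambda\,\mathbb E(x+\mathcal E/\lambda)_+^{p-1}.$$
These three facts show that, for some $c_1\ge1$ depending only on $p$,
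$$\phi(x+\Delta+Y)\le\phi(x)+\phi'(x)\big[\Delta+c_1(Y+\lambda\Delta^2)\big]+c_1(|\Delta|^p+Y^p).\tag{13}$$

Choose $\lambda=1/(16c_1)$, $K=36qc_1$ and $c_2=c_1(2+6q)$. Since $\phi(-y)=\phi(0)e^{-\lambda y}$ for $y\ge0$, there is $A_0=A_0(p)>2K$ with $\phi((2K-A_0)n)\le e^{-n}$ for all $n\ge1$. Set $A=A_0+c_2+1$ and
$$u_t=\Phi(W_t)-c_2H_t-A_0n.$$

Let $x=\Phi(W_t^-)-c_2H_t-A_0n$, so that $u_t=x+\Delta+Y$. By (8) and the convexity of $\Phi$, we have $u_{t-1}\ge x+s+c_2h$. On $\{t\le\tau\}$, (11)–(13) give
$$\begin{aligned}\mathbb E_{t-1}\phi(u_t)&\le\phi(x)+\phi'(x)(s+c_2h)+C_pn^{p/2}\mathbb E_{t-1}\zeta_t^p\\&\le\phi(u_{t-1})+C_pn^{p/2}\mathbb E_{t-1}\zeta_t^p,\end{aligned}$$
because $\phi$ is convex and increasing. Summing, $\mathbb E\phi(u_{\tau\wedge T})\le e^{-n}+C_pn^{p/2}B$.

On $\{\tau\le T,\ H_T\le n\}$ we have $u_\tau\ge n$, so $\phi(u_\tau)\ge n^p$. Markov's inequality finishes the proof. ∎

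### A.3 Large increments: proof of Proposition 2

**Two trace inequalities.** Let $\psi(x)=\int_0^1s^p(x-s)_+\,ds$ and $\theta=2^{p+2}$. For symmetric $M,X$ and $Y\succeq0$, we claim that
$$\operatorname{tr}\psi(M+X)\le\operatorname{tr}\psi(M)+\operatorname{tr}(\psi'(M)X)+\tfrac12\|X\|_F^2,\tag{14}$$
$$\operatorname{tr}\psi(M+Y)\le\operatorname{tr}\psi(M)+\theta\operatorname{tr}(\psi'(M)Y)+C_p(\operatorname{tr}Y)^{p/2}.\tag{15}$$
The first holds because $x^2/2-\psi(x)$ is convex.

For the second, put $y=\operatorname{tr}Y$ and
$$f(s)=\operatorname{tr}(M+Y-sI)_+-\operatorname{tr}(M-sI)_+.$$
We must bound $\int_0^1s^pf(s)\,ds$. Since $f(s)\le y$, the range $s<4y$ contributes at most $y\min(1,4y)^{p+1}\le C_py^{p/2}$.

For $s\ge4y$, let $\Pi$ be the spectral projection of $M$ for $(s/2,\infty)$. Use $Y\preceq2\Pi Y\Pi+2\Pi^\perp Y\Pi^\perp$. This bounds $M+Y-sI$ by a block-diagonal matrix whose $\Pi^\perp$ block is negative semidefinite. Hence $f(s)\le2\operatorname{tr}(\Pi Y)$. Finally,
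$$\int_0^1s^p\mathbf 1\{x>s/2\}\,ds=\psi'(2x)\le2^{p+1}\psi'(x),$$
which proves (15).

**Few eigenvalues are large.** Taking traces in (8),
$$\mathbb E_{t-1}\operatorname{tr}W_t\le\operatorname{tr}W_{t-1}-\|g_t\|^2+\mathbb E_{t-1}\zeta_t^2.$$
Summation and optional stopping give
$$\sum_{t=1}^T\mathbb E\|g_t\|^2\le v,\qquad\mathbb P\Big[\max_{t\le T}\operatorname{tr}W_t>n^{3/2}\Big]\le vn^{-3/2}.\tag{16}$$

Put $\nu=\theta n$. Let $\tau$ be the first $t$ with $\|W_t\|>4\nu$ or $\operatorname{tr}W_t>n^{3/2}$, and work on $\{t\le\tau\}$. The spectral projection $P$ of $W_t^-$ for $(\nu,\infty)$ has rank at most $\sqrt n$. With $Q=I-P$, the Cauchy–Schwarz inequality gives
$$Q\eta g^\top+g\eta^\top Q\preceq\nu Q+\|\eta\|^2gg^\top/\nu.$$
Therefore $W_t\preceq W_t^-+\nu Q+X+Y$, where
$$X=P\eta g^\top+g\eta^\top P,\qquad Y=h\eta\eta^\top+\|\eta\|^2gg^\top/\nu.$$
Using (8) and $r\le n$, we find
$$\mathbb E_{t-1}X=0,\quad\mathbb E_{t-1}\|X\|_F^2\le4\sqrt n\,\|g\|^2,\quad\operatorname{tr}Y\le5\zeta^2,\quad\frac\theta\nu\mathbb E_{t-1}Y\preceq N:=\frac hnI+\frac{gg^\top}\nu.$$

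**The potential.** Define
$$U_t=\operatorname{tr}\psi\big(W_t/\nu-(2+H_t/n)I\big),\qquad M=W_t^-/\nu-(2+H_t/n)I.$$
The matrices $M$ and $M+Q$ agree on the range of $P$, and both are negative semidefinite on the range of $Q$. So $\psi$ and $\psi'$ take the same values at both. By monotonicity and convexity,
$$U_t\le\tfrac12\operatorname{tr}\psi(M+Q+2X/\nu)+\tfrac12\operatorname{tr}\psi(M+Q+2Y/\nu).$$
Applying (14) and (15),
$$\mathbb E_{t-1}U_t\le\operatorname{tr}\psi(M)+\operatorname{tr}(\psi'(M)N)+4n^{-3/2}\|g\|^2+C_pn^{-p/2}\mathbb E_{t-1}\zeta^p.$$
The first two terms sum to at most $\operatorname{tr}\psi(M+N)$, which is at most $U_{t-1}$ by (8). Since $U_0=0$, (16) gives
$$\mathbb EU_{\tau\wedge T}\le4vn^{-3/2}+C_pBn^{-p/2}.$$

If $\|W_T\|>4\nu$ and $H_T\le n$, then $\tau\le T$, and either $\operatorname{tr}W_\tau>n^{3/2}$ or $U_\tau\ge\psi(1)>0$. Markov's inequality and (16) finish the proof. ∎

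### A.4 Final bound

Write $\eta_t=\eta_t'+\eta_t''$, where
$$\eta_t'=\eta_t\mathbf 1\{\zeta_t\le b/2\}-\mathbb E_{t-1}\big[\eta_t\mathbf 1\{\zeta_t\le b/2\}\big].$$
Then $\eta_t''$ is the centered version of $\eta_t\mathbf 1\{\zeta_t>b/2\}$. Both sequences satisfy the hypotheses of Lemma 1, with the same $V_t$ and $h_t$, and with $B$ replaced by at most $2^pB$.

Proposition 1 applies to $\eta'$. For $\eta''$ we have $v\le(2/b)^{p-2}B$, so
$$vn^{-3/2}\le C_pBn^{-p/2}\,n^{(p-2)/q-1/2}\le C_pBn^{-p/2}.$$
Proposition 2 and the triangle inequality for $\|S_TV_T^{-1/2}\|$ now give (3). ∎

## Appendix B. Lower Bound of $ZZ^\top$

**Proposition 3.** *Let the $\xi_j$ be i.i.d. with excitation radius $\ell$. Let $y_0=w_0$ and $y_i=My_{i-1}+w_i$ in $\mathbb R^d$, where $\|M\|\le1/2$. Suppose that $w_0,\dots,w_n$ are independent with $\mathbb E\|w_i\|\le\omega$. Suppose also that each $w_i$ with $i\ge1$ is distributed as a finite sum $\sum_jA_j\xi_j$, where $\sum_jA_jA_j^\top=I$. Then*
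$$\mathbb P\Big[\lambda_{\min}\Big(\sum_{i=1}^ny_iy_i^\top\Big)<\frac n{32}\Big]\le2d\exp\Big(-\frac{cn}{d+\ell^2+\omega^2}\Big).$$
*Given $k$ such sequences, with arbitrary dependence between them, the sum of their Gram matrices is at least $(kn/64)I$, except with twice this probability.*

*Proof.* Let $N=C_0(d+\ell^2+\omega^2)$, with $C_0$ a large absolute constant. Put
$$Y_i=y_iy_i^\top\mathbf 1\{\|y_i\|\le3\sqrt N\}+4I\,\mathbf 1\{\|y_i\|>\sqrt N\}.$$

**Conditional mean.** We show that the mean of $Y_i$ given the past is at least $I/8$. Fix the past and a unit vector $u$. Condition also on $\mathcal J=\{j:\xi_j\in\mathcal K\}$ and on the $\xi_j$ with $j\notin\mathcal J$.

Then $y_i=m+e$, where $m$ is fixed and $e=\sum_{j\in\mathcal J}e_j$ is a sum of independent centered vectors of norm at most $2\ell$. The covariance $\Sigma$ of $e$ is at most $2I$, and its average over $\mathcal J$ is at least $I/4$. Expanding the fourth moment,
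$$\mathbb E[(u^\top e)^2\|e\|^2]\le(u^\top\Sigma u)\operatorname{tr}\Sigma+2\|\Sigma u\|^2+\sum_j\mathbb E[(u^\top e_j)^2\|e_j\|^2]\le4d+8+8\ell^2.$$
So the event $\mathcal B=\{\|e\|>\sqrt N\}$ satisfies $\mathbb P[\mathcal B]\le2d/N\le1/2$ and $\mathbb E[(u^\top e)^2\mathbf 1_{\mathcal B}]\le1/16$.

If $\|m\|\le2\sqrt N$, then
$$\mathbb E\,u^\top Y_iu\ge\mathbb E[(u^\top y_i)^2\mathbf 1_{\mathcal B^c}]\ge(u^\top m)^2(1-2\mathbb P[\mathcal B])+u^\top\Sigma u-\tfrac18\ge u^\top\Sigma u-\tfrac18.$$
If $\|m\|>2\sqrt N$, then $\mathbb E\,u^\top Y_iu\ge4\mathbb P[\mathcal B^c]\ge2\ge u^\top\Sigma u$. Averaging over the extra conditioning proves the claim.

**Matrix Chernoff bound.** We follow Ahlswede and Winter (2002). With $R=13N$, we have $0\preceq Y_i\preceq RI$, so $e^{-Y_i/R}\preceq I-0.6\,Y_i/R$. Iterating the Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ gives
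$$\mathbb E\operatorname{tr}\exp\Big(-\sum_iY_i/R\Big)\le de^{-0.075n/R}.$$
Hence $\sum_iY_i\succeq(n/16)I$, except with probability $de^{-n/(80R)}$.

**Large states are rare.** Let $g_j$ count the integers $l\ge0$ with $\|w_j\|>\frac14\sqrt N(3/2)^l$. Since $\|y_i\|\le\sum_{j\le i}2^{j-i}\|w_j\|$, the inequality $\|y_i\|>\sqrt N$ forces $\|w_j\|>\frac14\sqrt N(3/2)^{i-j}$ for some $j\le i$. So at most $\sum_jg_j$ indices $i$ have $\|y_i\|>\sqrt N$.

The $g_j$ are independent, and $\mathbb P[g_j>l]\le4\omega N^{-1/2}(2/3)^l$. Thus
$$\mathbb E(5/4)^{g_j}=1+\tfrac14\sum_{l\ge0}(5/4)^l\,\mathbb P[g_j>l]\le1+6\omega/\sqrt N.$$
For large $C_0$, it follows that $\sum_{j=0}^ng_j\le n/128$, except with probability $e^{-cn}$.

On the two good events, $\sum_iy_iy_i^\top\succeq(n/16-4n/128)I=(n/32)I$. The final assertion follows from Markov's inequality applied to the number of sequences that fail. ∎

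**Application to stable systems.** By (6),
$$\Theta^k\Gamma_k(\Theta^k)^\top=\Gamma_{2k}-\Gamma_k\preceq\Gamma_\infty-\Gamma_k\preceq\tfrac14\beta^2I\preceq\tfrac14\Gamma_k.$$
So $M=\Gamma_k^{-1/2}\Theta^k\Gamma_k^{1/2}$ has norm at most $1/2$, and $\Gamma_T\preceq\frac54\Gamma_k$.

For each $0\le a<k$, the sequence $y_i=\Gamma_k^{-1/2}z_{a+ik}$ satisfies Proposition 3, with $A_j=\Gamma_k^{-1/2}\Theta^j\Psi$ for $j<k$ and $n=\lfloor T/k\rfloor-1$. We can take $\omega=\sqrt d$ under Assumption 1(a), and $\omega=k\mu$ in Theorem 4. For $T\ge4k$, we conclude that
$$\mathbb P[ZZ^\top\succeq cT\Gamma_T]\ge1-4d\exp\Big(-\frac{cT}{k(d+\ell^2+\omega^2)}\Big).\tag{17}$$

## Appendix C. Proof of Theorem 1

### C.1 Preliminary bounds

This subsection does not use stability. Put $\mu=\kappa^{1/p}\sqrt r\ge1$. It suffices to prove Theorems 1 and 3 with $\mu^2T^{-1}(T/\delta)^{1/p}$ in place of $\mathcal R$. Indeed, (5) also holds with $(p,\kappa)=(2,1)$, and we may use whichever pair gives the smaller bound.

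Let $U$ have orthonormal columns spanning the row space of $\Psi$. We apply Lemma 1 with $x_t=z_{t-1}$ and $\eta_t=U^\top\xi_t$, whose dimension is at most $d$. By (2),
$$\widehat\Theta-\Theta=\Psi US_T(ZZ^\top)^{-1}.$$
If $ZZ^\top\succeq c\Lambda$ and $\Lambda\succeq cT\beta^2I$, then every matrix $S$ with $d$ columns satisfies
$$\|S(ZZ^\top)^{-1}\|\le\frac C{\beta\sqrt T}\,\|S(\Lambda+ZZ^\top)^{-1/2}\|.\tag{18}$$

For fixed matrices $A_j$, symmetrization and the Khintchine–Kahane and Minkowski inequalities give
$$\mathbb E\Big\|\sum_jA_j\xi_j\Big\|^p\le C_p\Big(\mu^2\sum_j\|A_j\|^2\Big)^{p/2}.\tag{19}$$

Now take $A_j=\Gamma_T^{-1/2}\Theta^j\Psi$ for $0\le j<T$, and define
$$\chi=\sum_{j<T}\|A_j\|^2,\qquad\mathcal Q=\frac1T\sum_{t<T}\|\Gamma_T^{-1/2}z_t\|^2.$$
Since $\sum_jA_jA_j^\top=I$, we have $d/r\le\chi\le d$ and $\mathbb E\mathcal Q\le d$. We claim that, for $n\ge d$,
$$\mathbb P[\mathcal Q>16n]\le e^{-n}+C_pT\Big(\frac{\chi\mu^2}{Tn}\Big)^{p/2}.\tag{20}$$

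For $p=2$, this is Markov's inequality. For $p>2$, we use the Fuk–Nagaev inequality of Einmahl and Li (2008). It states that a sum $X=\sum_sX_s$ of independent centered Euclidean vectors with $\|\operatorname{Cov}X\|\le1$ satisfies
$$\mathbb P[\|X\|\ge2\mathbb E\|X\|+x]\le e^{-x^2/3}+C_px^{-p}\sum_s\mathbb E\|X_s\|^p\qquad(x>0).$$
Let $X$ stack the vectors $T^{-1/2}\Gamma_T^{-1/2}z_t$ for $t<T$, and let $X_s$ be the contribution of $\xi_s$. Then $\|X\|^2=\mathcal Q$ and $\|X_s\|^2\le\chi\|\xi_s\|^2/T$. Each of the $T$ block rows of the map from the noise to $X$ has norm at most $T^{-1/2}$, so $\|\operatorname{Cov}X\|\le1$. Taking $x=2\sqrt n$ proves (20).

### C.2 Final bound

We have $\|A_j\|\le1$, and (6) gives $\sum_{j\ge k}\|A_j\|^2\le1/4$. Hence $\chi\le2\min(k,d)$.

Choose $\Lambda=T\Gamma_T$. Then $h_t\le\|\Gamma_T^{-1/2}z_{t-1}\|^2/T$, so $H_T\le\mathcal Q$. Since $\xi_t$ is independent of $h_t$, (19) gives
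$$B\le C_pT(\chi\mu^4/T)^{p/2}.$$
Set
$$n=d+\log(8/\delta)+C_p'\,\frac{\chi\mu^4}T\Big(\frac T\delta\Big)^{2/p},$$
with $C_p'$ large enough.

By (20), $H_T\le16n$ except with probability $\delta/4$. Lemma 1, applied with $16n$, then gives $\|S_TV_T^{-1/2}\|^2\le C_pn$, except with further probability $\delta/4$. By (17) and the burn-in, $ZZ^\top\succeq c\Lambda$ except with probability $\delta/2$.

On the intersection of these events, (18) gives $\|\widehat\Theta-\Theta\|\le C_p(\sigma/\beta)\sqrt{n/T}$. This proves (7). ∎

## Appendix D. Proof of Theorem 2

Here $z_t=\xi_t$. Put $S=\sum_{t=1}^T\xi_t\xi_{t-1}^\top$ and $V=ZZ^\top$. Every OLS solution satisfies $\widehat\Theta V=S$, so
$$\|\widehat\Theta\|\,\|Vv\|\ge\|Sv\|\quad\text{for all }v.\tag{21}$$
Let $\epsilon_t$ be independent and uniform on $\{-1,1\}^r$, and take $\delta_0<1/32$. We construct one law for each term of the bound. The first assertion follows by choosing the law that corresponds to the larger term.

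**The heavy-tail term.** Let $n=\lfloor T/2\rfloor$, $\pi=\sqrt{8\delta/n}<1/2$, and
$$a^2=\min\{1/(2\pi),\ (\kappa/(2\pi))^{2/p}\}>1.$$
Since $n\ge T/3$, we have $ra^2\ge T\mathcal R/10$.

Let $\xi_t=\varrho_t\epsilon_t$, where the $\varrho_t$ are independent of each other and of the signs. Each equals $a$ with probability $\pi$, and otherwise equals $\sqrt{(1-\pi a^2)/(1-\pi)}\le1$. Then $\mathbb E\varrho_t^2=1$ and $\mathbb E\varrho_t^p\le1+\kappa/2\le\kappa$, so the law is admissible.

Fix an even $t\in[2,T]$. Condition on $\varrho_{t-1}=\varrho_t=a$ and on the unit directions $v$ of $\xi_{t-1}$ and $u$ of $\xi_t$. The $t$th term of $u^\top Sv$ equals $ra^2$. Changing the signs of $\xi_{t+1},\xi_{t+3},\dots$ and of $\xi_{t-2},\xi_{t-4},\dots$ negates every other term. Hence $u^\top Sv\ge ra^2$ with conditional probability at least $1/2$.

Each unconditioned summand of $Vv$ has mean $v$ and second moment at most $ra^2$. The conditional mean of $\|Vv\|$ is therefore at most
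$$2ra^2+T+\sqrt{Tra^2}\le3(T+ra^2).$$
By Markov's inequality, the event
$$E_t=\{\varrho_{t-1}=\varrho_t=a,\ \ \|Sv\|\ge ra^2,\ \ \|Vv\|\le12(T+ra^2)\}$$
has probability at least $\pi^2/4$. For distinct even $t,t'$, we have $\mathbb P[E_t\cap E_{t'}]\le\pi^4$. Bonferroni's inequality gives
$$\mathbb P\Big[\bigcup_tE_t\Big]\ge\frac{n\pi^2}4-\frac{n^2\pi^4}2=2\delta-32\delta^2>\delta.$$
On this union, (21) gives $\|\widehat\Theta\|\ge c\min(1,\mathcal R)$.

**The Gaussian term.** Let $\xi_t=\epsilon_t$, and let $v$ be the first coordinate vector. Then $(Sv)_1$ is a sum of $T$ independent signs. Such a sum exceeds $c\sqrt{Tx}$ with probability at least $ce^{-x}$ for $0<x\le T$ (Montgomery-Smith, 1990). We take $x=\frac12\log(1/\delta)$.

Condition on the first coordinates of all the $\xi_t$. The entries $(Sv)_i$ with $i\ge2$ are independent sums of $T$ signs. By the Paley–Zygmund inequality, their squares sum to at least $(r-1)T/2$ with probability at least $1/12$. The conditional mean of $\|Vv\|^2$ is $T^2+(r-1)T\le2T^2$, so $\|Vv\|>7T$ has probability less than $1/24$.

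By (21), $\|\widehat\Theta\|\ge c\sqrt{(r+\log(1/\delta))/T}$ with probability at least $c\sqrt\delta$. This exceeds $\delta$ when $\delta_0$ is small.

**The burn-in.** Define $\pi\le1/4$ by $\pi^{1/p-1/2}=\kappa^{1/p}\sqrt r/2$. Multiply the first coordinate of $\epsilon_t$ by an independent variable that equals $\pi^{-1/2}$ with probability $\pi$ and zero otherwise. The resulting noise has covariance $I$. Its $L^p$ norm is at most $\sqrt r+\kappa^{1/p}\sqrt r/2\le\kappa^{1/p}\sqrt r$.

The first row of $Z$ vanishes with probability $(1-\pi)^T\ge e^{-2\pi T}$. Uniqueness with probability $1-\delta$ therefore requires $T\ge\log(1/\delta)/(2\pi)$, which is the stated bound. ∎

## Appendix E. Proof of Theorem 3

Throughout, $\Theta$ has spectral radius at most one. We set $z_t=0$ and $\xi_t=0$ for $t<0$.

### E.1 Growth of the Gramian

We first prove an extrapolation bound of Turán type:
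$$\log\det(\Gamma_u^{-1}\Gamma_T)\le3d^2\log(8eT/u)\qquad\text{for integers }\max(d,\bar t_c)\le u\le T.\tag{22}$$
Let $l=\lfloor u/d\rfloor$ and $N=\lceil T/l\rceil$, so that $d\le N\le4dT/u$.

For $i<N$, reduce $w^i$ modulo the characteristic polynomial of $\Theta^l$, whose roots lie in the closed unit disc. In Newton's form of the remainder, the divided difference of order $j$ has modulus at most $\binom ij$. The coefficients of the $j$th basis polynomial have absolute sum at most $2^j$. By the Cayley–Hamilton theorem,
$$\Theta^{il}=\sum_{j<d}b_{ij}\Theta^{jl},\qquad\sum_j|b_{ij}|\le\sum_{j<d}\binom ij2^j\le b:=(2eN/d)^d.$$
The Cauchy–Schwarz inequality gives $\Theta^{il}\Gamma_l(\Theta^{il})^\top\preceq b^2\Gamma_{dl}$. Summing over $i<N$ and using $N\le b$, we get $\Gamma_T\preceq b^3\Gamma_u$. This proves (22).

### E.2 A filter that removes long memory

**Proposition 4.** *Let $s\ge32d^2(d+\bar t_c)$ be real, and put $u=\lfloor s/(16d^2)\rfloor$. There are an integer $k_s\le2ds\log(4d)$ and real matrices $G_0,\dots,G_{k_s-1}$ such that*
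$$\widetilde z_t=\sum_{j<k_s}G_j\xi_{t-j},\qquad\widetilde\Gamma=\sum_{j<k_s}G_jG_j^\top$$
*have the following properties.*

1. *$\widetilde\Gamma\succeq\Gamma_u/4$.*
2. *$\sum_{t<T}\widetilde z_t\widetilde z_t^\top\preceq4ZZ^\top$.*
3. *With $\Lambda=T\widetilde\Gamma$ and $x_t=z_{t-1}$, we have $h_t\le4d^2/s+\|\widetilde\Gamma^{-1/2}\widetilde z_{t-1}\|^2/T$.*

*Proof.* Let $\rho=1-1/s$ and $m=\lceil s\log(4d)\rceil$, so that $\rho^m\le1/(4d)$. Define
$$a_j=\frac{(1-\rho)\rho^j}{1-\rho^m},\qquad f(w)=1-\sum_{j=0}^{m-1}a_jw^j.$$
Then $f(1)=0$ and $\sum_{j<m}a_j^2\le a_0\le4/(3s)$. On the closed unit disc, $f$ differs by at most $2\rho^m$ from $\rho(1-w)/(1-\rho w)$, which has modulus at most one. Thus $|f|\le1+1/(2d)$ there.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Theta$, and put
$$P(w)=\prod_{i=1}^df(\lambda_iw)=1-\sum_{j\ge0}c_jw^j.$$
This polynomial has real coefficients, and $|P|\le\sqrt e<2$ on the disc. Telescoping the product and using Parseval's identity,
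$$\sum_jc_j^2\le e\,d^2\sum_{j<m}a_j^2\le4d^2/s.\tag{23}$$

Since $f(1)=0$, the factor $1-\lambda_iw$ divides $f(\lambda_iw)$. By the adjugate formula, $P(w)(I-w\Theta)^{-1}\Psi$ is a matrix polynomial of degree less than $k_s:=dm$. Let $G_j$ be its coefficients. Then
$$G_j=\Theta^j\Psi-\sum_{i\le j}c_i\Theta^{j-i}\Psi,\qquad\widetilde z_t=z_t-\sum_{i\ge0}c_iz_{t-i}.$$

By (23), $\sum_{i<u}|c_i|\le1/2$. Young's convolution inequality, applied to the first $u$ coefficients, gives $\sum_{j<u}\|G_j^\top v\|^2\ge\frac14v^\top\Gamma_uv$ for every $v$. This is property 1. Property 2 follows from Parseval's identity and $|P|\le2$.

Finally, apply the Cauchy–Schwarz inequality to $z_{t-1}=\sum_ic_iz_{t-1-i}+\widetilde z_{t-1}$. For every $v$,
$$(v^\top z_{t-1})^2\le\Big(\sum_ic_i^2+\widetilde z_{t-1}^\top\Lambda^{-1}\widetilde z_{t-1}\Big)\,v^\top V_tv.$$
This is property 3. ∎

### E.3 Final bound

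A single filter length would lose a factor $\sqrt{\log(1/\delta)}$ in the heavy-tail term. We avoid the loss by using several lengths.

**Scales.** Let $K=C_1d^2(d+\ell^2)$, with $C_1$ a large absolute constant. Let $J$ be the least integer with $2^J\ge\log(8/\delta)$. For $0\le j\le J$, apply Proposition 4 with $s_j=T/(2^jK)$, which the burn-in permits.

Write $\Lambda_j$, $u_j$ and $H_T^{(j)}$ for the resulting quantities. We have $u_j\ge d+\bar t_c$, $\Lambda_j\succeq T\beta^2I/4$ and $k_{s_j}\le T/20$.

**Excitation.** Consider the integer intervals
$$I_1=\{t:T/2<t<T\},\qquad I_2=\{t:0\le t<T/4\}.$$
Fix $i\in\{1,2\}$ and a scale $j$. Take the $\widetilde z_t$ whose noise windows lie inside $I_i$, and split them into residue classes modulo $k_{s_j}$. Each class contains at least $T/(10k_{s_j})$ independent vectors.

Apply Proposition 3 to the whitened classes, with $M=0$, $w_0=0$ and $\omega=\sqrt d$, and use property 2. We obtain an event $\mathcal G_{i,j}$, determined by $(\xi_t)_{t\in I_i}$, on which $ZZ^\top\succeq c\Lambda_j$. For large $C_1$,
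$$\mathbb P[\mathcal G_{i,j}^c]\le4d\exp\big(-cC_12^jd/\log(4d)\big)\le e^{-2^j}.$$
Let $j_i$ be the least $j\le J$ for which $\mathcal G_{i,j}$ occurs. Both $j_1$ and $j_2$ exist, except with probability $\delta/4$. Moreover,
$$\mathbb P[j_i=j]\le e^{-2^{j-1}}\qquad(j\ge1).\tag{24}$$

**Total leverage.** By (4), property 1 and $\Gamma_{u_j}\preceq\Gamma_T$,
$$H_T^{(j)}\le\log\det(\Gamma_T+4ZZ^\top/T)-\log\det\Gamma_{u_j}\le\log\det(\Gamma_{u_j}^{-1}\Gamma_T)+4\mathcal Q.$$
The last log-determinant is at most $\log\det(\Gamma_{\bar t_c}^{-1}\Gamma_T)$. It is also at most $Cd^2\log(2d\ell)+3\cdot2^J$. This follows from (22), the bound $T/u_j\le32d^2K2^J$, and the inequality $d^2\log x\le d^2\log d^2+x$.

Set
$$n=C_p'\Big[d+D+\log(8/\delta)+\frac{d^5\ell^2\mu^4}T\Big(\frac T\delta\Big)^{2/p}\Big],$$
with $C_p'$ large enough. By (20), $H_T^{(j)}\le n$ holds for all $j\le J$ simultaneously, except with probability $\delta/4$.

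**The martingale.** Write $S_T=S^{(1)}+S^{(2)}$, where $S^{(1)}$ contains the terms with $t\le T/2$ and $S^{(2)}$ the rest. Fix $i,j$ with $\mathbb P[j_i=j]>0$. We apply Lemma 1 under the conditional measure $\mathbb P[\,\cdot\mid j_i=j]$, with $\Lambda=\Lambda_j$. We keep all the regressors and set $\eta_t=0$ for the terms outside $S^{(i)}$.

The conditioning involves only the noise in $I_i$. That interval comes after all retained times when $i=1$, and before all of them when $i=2$. So each retained $\xi_t$ keeps its law and remains independent of the past, and the lemma applies.

For retained $t$, the noise window of $\widetilde z_{t-1}$ is also disjoint from $I_i$. Property 3 and (19) therefore give, under the conditional measure,
$$B\le C_pT\mu^p\Big(\frac{2^jd^2K+d\mu^2}T\Big)^{p/2}\le C_p2^{jp/2}\,T\Big(\frac{d^5\ell^2\mu^4}T\Big)^{p/2}.$$

Multiply the resulting bound (3) by $\mathbb P[j_i=j]$ and sum over $j$. By (24), $\sum_j2^{jp/2}\mathbb P[j_i=j]\le C_p$. Hence, for $i=1,2$ and large $C_p'$,
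$$\mathbb P\big[j_i\text{ exists},\ H_T^{(j_i)}\le n,\ \|S^{(i)}(\Lambda_{j_i}+ZZ^\top)^{-1/2}\|^2>C_pn\big]\le\delta/4.$$

The exceptional probabilities sum to at most $\delta$. Outside these events, apply (18) to each $S^{(i)}$ with $\Lambda=\Lambda_{j_i}$. This gives $\|\widehat\Theta-\Theta\|\le C_p(\sigma/\beta)\sqrt{n/T}$, as required. ∎

## Appendix F. Proof of Theorem 4

**Upper bound.** By (17) with $\omega=k\mu$, we have $ZZ^\top\succeq cT\beta^2I$, except with probability $\delta/2$.

For $1<p<2$, martingale differences in a Hilbert space satisfy the von Bahr–Esseen inequality $\mathbb E\|\sum_tX_t\|^p\le C_p\sum_t\mathbb E\|X_t\|^p$. Minkowski's inequality gives $(\mathbb E\|z_t\|^p)^{1/p}\le\sigma L\mu/(1-\alpha)$. Since $\xi_t$ is independent of $z_{t-1}$,
$$\mathbb E\Big\|\sum_{t=1}^T\xi_tz_{t-1}^\top\Big\|_F^p\le C_pT\Big(\frac{\sigma L\mu^2}{1-\alpha}\Big)^p.$$
Markov's inequality at level $\delta/2$ and (2) give the bound.

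**Lower bound.** Let $\pi=4\delta/T$ and $a=\pi^{-1/p}$. Take $\xi_t=(\varrho_t\epsilon_{t,1},\epsilon_{t,2})$, where the $\epsilon_{t,i}$ are uniform signs, $\varrho_t$ equals $a$ with probability $\pi$ and $1$ otherwise, and all these variables are independent. The values $\mu=3$ and $\ell=\sqrt2$ are admissible.

With probability $T\pi(1-\pi)^T\ge3\delta$, exactly one of $\varrho_0,\dots,\varrho_T$ equals $a$, and its index is positive. Condition on such a configuration. Use the notation of (21), with $v$ the second coordinate vector.

Then $\|Vv\|\le a+2T$. The first entry of $Sv$ is a weighted sum of independent signs, one of whose weights is $a$. So $\|Sv\|\ge a$ with conditional probability at least $1/2$. By (21), with probability at least $3\delta/2$,
$$\|\widehat\Theta\|\ge\frac a{a+2T}\ge c\min\Big\{1,\frac1T\Big(\frac T\delta\Big)^{1/p}\Big\}.\qquad∎$$
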